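\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathbb{SO}(3)}
\newcommand{\Pa}{\mathbb{P}_a}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vex}{vex}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{comm}{Comment}[section]

\title[A short proof for a discrete time observer]{A short proof of convergence, up to a sampling defect, for a discrete time observer of the rotation kinematics on $\SO$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This report gives a short analysis of the predictor-corrector attitude observer of Shanbhag and Banavar \cite{SB19}, for bounded angular velocity, gains of the stabilising sign and small step size. Their ultimate bound on the attitude error is proved for every initial state. Their claim of local exponential stability is false in general. We prove that it holds exactly when a sampling defect vanishes, as it does for constant angular velocity. If the angular velocity is also uniformly continuous, then from almost every initial state with positive determinant the error decays exponentially to a level proportional to the defect, which tends to zero with the step size. The proofs rest on one contraction estimate and one divergence identity.
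\end{abstract}

\maketitle

\section{Introduction}

The attitude of a rigid body, such as a satellite or a quadrotor, is a point of the rotation group $\SO$. An attitude observer combines measurements of this point with readings of a biased gyroscope. The body moves in continuous time, while the observer receives samples and runs in discrete time. Throughout this report the measurements are free of noise.

Mahony, Hamel and Pflimlin \cite{MHP08} designed the standard continuous time observer for this problem. Shanbhag and Banavar \cite{SB19} extended it to all $3\times3$ matrices by means of the feedback integrators of \cite{CJP16}, and derived from it a predictor-corrector scheme. Their main theorem \cite[Theorem 4.1]{SB19} makes two assertions for bounded angular velocity and small step size: the attitude error is ultimately bounded, and zero error is locally exponentially stable.

Their argument, the only one we know of for this scheme, first treats the continuous observer \cite[Theorem 3.2]{SB19}. This involves estimates off the manifold and a study of invariant sets under an asymptotic independence hypothesis. The scheme is then expanded in series and compared with the continuous observer. The comparison holds on finite time intervals, so it does not by itself control the error at large times.

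In fact the second assertion needs a correction, since it fails for the angular velocity $(0,0,\sin t)$. Theorem~\ref{thm:disc} below proves the first assertion as stated, and proves the second for precisely those motions for which it is true. Neither proof needs convergence of the continuous observer or a comparison of trajectories. The first is a scalar recursion. For the second, we write the error in the spatial frame, where one step of the scheme is a local contraction for an explicit time dependent norm.

The theorem also shows that, for uniformly continuous angular velocity and almost every initial state with positive determinant, the ultimate error tends to zero with the step size. This part does use the continuous observer, so we reprove its convergence. After a polar decomposition, the error dynamics have divergence $-k_p\tr E$, where $E$ is the attitude error. Volume therefore grows near the rotations by $\pi$, and only a null set of trajectories can approach them. This replaces the study of invariant sets, and removes the hypotheses of asymptotic independence and absolute continuity.

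Several ingredients come from earlier work. The energy function, the use of Barbalat's lemma and the addition of a cross term to a quadratic Lyapunov function are in \cite{MHP08}. Cross terms with a single parameter, like ours, are used by Chang and Lee \cite{CL18} for a different observer in the space of matrices, and by Yaqubi, Barjini and Mattila \cite{YBM26} for continuous time filters on $\SO$. The latter also use our error variable and apply Barbalat's lemma twice, as we do. The use of divergence to prove almost global convergence is due to Rantzer \cite{Ran01}, and Vasconcelos, Rantzer, Silvestre and Oliveira \cite{VRSO11} combined it with Lyapunov functions for attitude observers. A related expansion argument on the sphere appears in \cite{BBH26}. The principle that consistent discretisations inherit practical stability is developed in \cite{NTK99, AN04}. No theorem of these papers is assumed here. The two classical results that we quote are stated in Appendix~\ref{app}.

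\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm of vectors and the Frobenius norm of matrices, and $e_1,e_2,e_3$ for the standard basis of $\R^3$. The skew matrix $u_\times$ is defined by $u_\times v=u\times v$, and $\vex(u_\times)=u$. For $A\in\R^{3\times3}$ put
\[
\Pa(A)=\tfrac12(A-A^T),\qquad w(A)=\vex\Pa(A).
\]
For $u\in\R^3$ and $Q\in\SO$ we have
\begin{equation}\label{eq:id}
\tr(Au_\times)=-2\,u\cdot w(A),\qquad Qu_\times Q^T=(Qu)_\times,\qquad \sum_{i=1}^3(e_i)_\times^2=-2I .
\end{equation}
If $Q$ is a rotation by the angle $\theta\in[0,\pi]$, then $\tr Q=1+2\cos\theta$ and $\|w(Q)\|=\sin\theta$.

\section{The modified Mahony observer in continuous time}\label{sec:cont}

The system to be observed is
\begin{equation}\label{eq:sys}
\dot R=R\Omega_\times,\qquad R(t)\in\SO,\quad t\ge0 .
\end{equation}
We assume throughout that $\Omega$ is measurable and that $\|\Omega(t)\|\le L$ for all $t$. The measurements are $R$ and $\Omega^y=\Omega+b$, with $b$ constant. For fixed gains $k_p,k_I,k_e>0$, the observer of \cite{SB19} on $\R^{3\times3}\times\R^3$ is
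\begin{equation}\label{eq:obs}
\begin{aligned}
\dot{\hat R}&=\hat R(\Omega^y-\hat b+k_p\omega)_\times-k_e\hat R(\hat R^T\hat R-I),\\
\dot{\hat b}&=-k_I\omega,\qquad \omega=w(\hat R^TR).
\end{aligned}
\end{equation}
The term containing $k_e$ is the feedback integrator. It vanishes on $\SO$, where \eqref{eq:obs} is the passive observer of \cite{MHP08}.

We measure the error by
\[
E=\hat RR^T,\qquad \beta=b-\hat b,\qquad z=(E-I,\beta)\in\R^{12}.
\]
The attitude error used in \cite{SB19} is $\tilde R=\hat R^TR=R^TE^TR$. Since $\|E-I\|=\|\tilde R-I\|=\|\hat R-R\|$, stability of $z=0$ is the same as stability of $(\tilde R,\beta)=(I,0)$. By \eqref{eq:id} we have $\omega=-R^Tw(E)$, and so
\begin{equation}\label{eq:err}
\dot E=E\big(R\beta-k_pw(E)\big)_\times-k_e(EE^T-I)E,\qquad \dot\beta=-k_IR^Tw(E).
\end{equation}
We abbreviate this as $\dot z=f(z,R(t))$. The map $f$ is polynomial and $f(0,R)=0$. Put $A(t)=\partial_zf(0,R(t))$. The following estimate gives local stability in both continuous and discrete time.

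\begin{lemma}\label{lem}
There are constants $\kappa\ge1$ and $\lambda,\rho>0$, depending only on $L$ and the gains, and norms $|\cdot|_t$ on $\R^{12}$, continuous in $t$, such that $\kappa^{-1}\|z\|\le|z|_t\le\kappa\|z\|$ and
\[
|z+hBz|_{t+h}\le e^{-\lambda h}|z|_t
\]
for all $z$, all $t\ge0$, all $0<h\le\rho$ and all matrices $B$ with $\|B-A(t)\|\le\rho$.
\end{lemma}

\begin{proof}
Write $z=(s+a_\times,\beta)$ with $s$ symmetric. By \eqref{eq:err}, $A(t)$ is the map
\[
(s,a,\beta)\mapsto\big(-2k_es,\ R(t)\beta-k_pa,\ -k_IR(t)^Ta\big).
\]
Choose $\eta>0$ so small that $\eta^2<k_I$ and $\eta(k_p+L)^2<4k_I(k_p-\eta)$. By the first inequality,
\[
|z|_t^2=\|s\|^2+k_I\|a\|^2+\|\beta\|^2-2\eta\,a\cdot R(t)\beta
\]
defines norms uniformly equivalent to $\|\cdot\|$. Expanding, and using $\|(R(t+h)-R(t))\beta\|\le Lh\|\beta\|$, we get for $h\le\rho\le1$
\[
|z+hBz|_{t+h}^2\le|z|_t^2-h\,q(z)+O(h\rho)\|z\|^2,
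\]
uniformly in $t$, where
\[
q(z)=4k_e\|s\|^2+2k_I(k_p-\eta)\|a\|^2+2\eta\|\beta\|^2-2\eta(k_p+L)\|a\|\|\beta\| .
\]
By the second inequality, $q(z)\ge2c\|z\|^2$ for some $c>0$. For small $\rho$ it follows that $|z+hBz|_{t+h}^2\le(1-c\kappa^{-2}h)|z|_t^2$. Take $\lambda=c/(2\kappa^2)$.
\end{proof}

The next theorem is needed only for part (3) of Theorem~\ref{thm:disc}.

\begin{theorem}\label{thm:cont}
Consider \eqref{eq:sys} and \eqref{eq:obs} with $\Omega$ bounded and $k_p,k_I,k_e>0$. Let
\[
\mathbb U_0=\{(E,\beta)\mid E\in\SO,\ \tr E=-1,\ \beta=0\}.
\]
Then:
\begin{enumerate}
\item $\mathbb U_0$ is a forward invariant and unstable set of \eqref{eq:err}.
\item The equilibrium $z=0$ is locally exponentially stable.
\item $z(t)\to0$ for almost every initial state with $\det\hat R(0)>0$, and also for almost every initial state in $\SO\times\R^3$.
\end{enumerate}
\end{theorem}

\begin{proof}
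Steps 1 to 3 prove (3).

\textbf{Step 1}: \emph{Polar decomposition.} Write $E(0)=S_0Q_0$, with $S_0$ symmetric positive definite and $Q_0\in\SO$. Let $S$ solve $\dot S=k_e(S-S^3)$ with $S(0)=S_0$. Its eigenvectors are constant, and each eigenvalue $\sigma$ satisfies $\sigma(t)^{-2}-1=(\sigma(0)^{-2}-1)e^{-2k_et}$. Hence $S\to I$ exponentially. The system
\begin{equation}\label{eq:red}
\dot Q=Q\big(R\beta-k_pw(SQ)\big)_\times,\qquad \dot\beta=-k_IR^Tw(SQ)
\end{equation}
on $\SO\times\R^3$ has solutions for all $t\ge0$, because $\dot\beta$ is bounded. Substitution shows that $(SQ,\beta)$ solves \eqref{eq:err}. Thus $E=SQ$ for all $t$, and $E$ is bounded.

\textbf{Step 2}: \emph{Either $z\to0$ or $\tr E\to-1$.} By \eqref{eq:id} and \eqref{eq:err},
\[
\frac{d}{dt}\Big(\frac{\|\beta\|^2}{k_I}-\tr E\Big)=-2k_p\|w(E)\|^2+k_e\tr\big((S^2-I)E\big).
\]
The last term is integrable on $[0,\infty)$. Hence $\beta$ is bounded and $\int_0^\infty\|w(E)\|^2dt<\infty$. Since $z$ is bounded, it is Lipschitz in $t$, and then so is $\dot z=f(z,R)$. Barbalat's lemma gives $w(E)\to0$, and therefore $w(Q)\to0$. By continuity, the angle of $Q$ tends either to $\pi$ or to $0$. In the first case $\tr E\to-1$. In the second case $E\to I$, so $\dot E\to0$ by Barbalat's lemma, and \eqref{eq:err} gives $\beta\to0$.

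\textbf{Step 3}: \emph{The case $\tr E\to-1$ has measure zero.} Fix $S_0$, and let $\mu$ be the product of Haar and Lebesgue measure on $\SO\times\R^3$. The vector fields $X_i(Q)=Q(e_i)_\times$ generate right translations, so they have zero divergence. Moreover $\dot\beta$ does not depend on $\beta$. By \eqref{eq:id}, the divergence of \eqref{eq:red} is therefore
\begin{equation}\label{eq:div}
-k_p\sum_{i}X_i\big(e_i\cdot w(SQ)\big)=\frac{k_p}{2}\sum_i\tr\big(SQ(e_i)_\times^2\big)=-k_p\tr E .
\end{equation}
Let $\mathcal B_n$ be the Borel set of initial states of \eqref{eq:red} for which $\tr E\to-1$ and $\sup_t\|\beta(t)\|\le n$. The flow keeps its image inside $\SO\times\{\|\beta\|\le n\}$. By Liouville's formula,
\[
\int_{\mathcal B_n}\exp\Big(-k_p\int_0^t\tr E(\tau)\,d\tau\Big)d\mu\le\mu\big(\SO\times\{\|\beta\|\le n\}\big)<\infty
\]
for every $t$. The integrand tends to infinity at each point of $\mathcal B_n$, so $\mu(\mathcal B_n)=0$ by Fatou's lemma. With Step 2, this shows that for every $S_0$ we have $z\to0$ for almost every $(Q_0,\beta(0))$.

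The choice $S_0=I$ gives the claim on $\SO\times\R^3$. The other claim follows from Fubini's theorem, since $(S_0,Q_0)\mapsto S_0Q_0$ is a diffeomorphism onto the matrices of positive determinant and the exceptional set is Borel.

\textbf{Step 4}: \emph{Parts (1) and (2).} Each point of $\mathbb U_0$ is an equilibrium of \eqref{eq:err}. By (3), each of its neighbourhoods contains initial states that converge to $(I,0)$. This proves (1).

For $z$ in a fixed small ball, $f(z,R(t))=Bz$, where $B=\int_0^1\partial_zf(\tau z,R(t))\,d\tau$ is within $\rho$ of $A(t)$. Since $z(t+h)=z(t)+hBz(t)+o(h)$, Lemma~\ref{lem} shows that the upper right derivative of $|z(t)|_t$ is at most $-\lambda|z(t)|_t$ in this ball. This proves (2).
\end{proof}

\begin{comm}
The condition $\det\hat R(0)>0$ is absent from \cite[Theorem 3.2]{SB19}, but it is necessary. Equation \eqref{eq:obs} has the form $\dot{\hat R}=\hat R\,G(t)$, so the sign of $\det\hat R$ never changes.
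\end{comm}

\section{The discretised observer}\label{sec:disc}

Let $h>0$ be the step size, and put $R_k=R(kh)$ and $\Omega_k=\Omega(kh)$. The measurements are now $R_k$ and $\Omega_k^y=\Omega_k+b$. The scheme of \cite{SB19} is as follows.
\begin{subequations}\label{eq:scheme}

\noindent\underline{Predictor step}:
\begin{equation}
Y_{k+1}=\hat R_k\exp\big(h(\Omega_k^y-\hat b_k)_\times\big).
\end{equation}
\underline{Corrector step}:
\begin{align}
\omega_{k+1}&=w(Y_{k+1}^TR_{k+1}),\\
\hat R_{k+1}&=Y_{k+1}+hk_pY_{k+1}(\omega_{k+1})_\times-hk_eY_{k+1}(Y_{k+1}^TY_{k+1}-I),\label{eq:corr}\\
\hat b_{k+1}&=\hat b_k-hk_I\omega_{k+1}.
\end{align}
\end{subequations}
In the notation of \cite{SB19}, $h=\Delta T$, $\hat R_k=\hat R_d(k\mid k)$, $Y_k=\hat R_d(k\mid k-1)$ and $k_b=-k_I$. The sign of $k_b$ is not specified there. Our choice agrees with \eqref{eq:obs}, and Section~\ref{sec:sign} shows that it is forced. As before, let $E_k=\hat R_kR_k^T$, $\beta_k=b-\hat b_k$ and $z_k=(E_k-I,\beta_k)$.

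The predictor holds the angular velocity fixed during a step. We first give a name to the resulting error.

\begin{definition}
The \emph{sampling defect} is $\delta(h)=\sup_{k\ge0}\|D_k\|$, where
\begin{equation}\label{eq:D}
I+hD_k=R_k\exp\big(h(\Omega_k)_\times\big)R_{k+1}^T .
\end{equation}
\end{definition}

The derivative of $\tau\mapsto R(kh+\tau)\exp(-\tau(\Omega_k)_\times)$ has norm $\sqrt2\,\|\Omega(kh+\tau)-\Omega_k\|$. Hence
\[
\|D_k\|\le\frac{\sqrt2}{h}\int_0^h\|\Omega(kh+\tau)-\Omega_k\|\,d\tau\le2\sqrt2\,L .
\]
In particular, $\delta(h)\to0$ as $h\to0$ if $\Omega$ is uniformly continuous, $\delta(h)=O(h)$ if $\Omega$ is Lipschitz, and $\delta(h)=0$ if $\Omega$ is constant on each interval $[kh,(k+1)h)$.

\begin{theorem}\label{thm:disc}
Consider \eqref{eq:sys} and \eqref{eq:scheme} with $\|\Omega\|\le L$ and $k_p,k_I,k_e>0$. There are constants $C,\lambda,r>0$, depending only on $L$ and the gains, for which the following hold.
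\begin{enumerate}
\item For every initial state and every sufficiently small $h$, there are $M$ and $\epsilon$ such that
\begin{equation}\label{eq:ult}
\|\hat R_k-R_k\|<\epsilon\qquad\text{for all }k>M .
\end{equation}
One may always take $\epsilon=4$.
\item If $h+\delta(h)\le r$ and $\|z_m\|\le r$, then
\begin{equation}\label{eq:iss}
\|z_k\|\le Ce^{-\lambda(k-m)h}\|z_m\|+C\delta(h)\qquad\text{for all }k\ge m .
\end{equation}
For $h\le r$, zero error is locally exponentially stable if and only if $\delta(h)=0$.
\item Suppose that $\delta(h)\to0$ as $h\to0$. For almost every initial state with $\det\hat R_0>0$, and for almost every initial state in $\SO\times\R^3$, there is $K$ such that, for every sufficiently small $h$,
\[
\|z_k\|\le Ke^{-\lambda kh}+C\delta(h)\qquad\text{for all }k\ge0 .
\]
In this case \eqref{eq:ult} holds for every $\epsilon>C\delta(h)$, with a suitable $M$.
\end{enumerate}
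In (1) and (3), the threshold on $h$ may depend on the initial state. In (3) it may also depend on the motion, as may $K$.
\end{theorem}

\begin{proof}
\textbf{Step 1}: \emph{Proof of (1).} Let $\nu_k=\|\hat R_k\|^2$ and $P=Y_{k+1}^TY_{k+1}$. The predictor multiplies by a rotation, so $\tr P=\nu_k$. Also $\tr(P(\omega_{k+1})_\times)=0$, and
\[
\tr(P^2-P)=\|P-I\|^2+\nu_k-3\ge\nu_k-3 .
\]
Take squared norms in \eqref{eq:corr}. As long as $\nu_k\le\max(\nu_0,4)$, we get
\[
\nu_{k+1}\le\nu_k-2hk_e(\nu_k-3)+C_0h^2,
\]
where $C_0$ depends only on $\nu_0$ and the gains. If $C_0h\le k_e$ and $2hk_e\le1$, this gives
\[
\nu_{k+1}-\tfrac72\le(1-2hk_e)\big(\nu_k-\tfrac72\big).
\]
By induction the bound on $\nu_k$ persists, and $\limsup\nu_k\le\frac72$. Hence $\|\hat R_k-R_k\|<2+\sqrt3<4$ for large $k$.

\textbf{Step 2}: \emph{The error recursion.} Put $F=Y_{k+1}R_{k+1}^T$. The computation that gave \eqref{eq:err} now gives
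\begin{equation}\label{eq:derr}
\begin{aligned}
F&=E_kR_k\exp\big(h(\Omega_k+\beta_k)_\times\big)R_{k+1}^T,\\
E_{k+1}&=F-hk_pF\,w(F)_\times-hk_e(FF^T-I)F,\\
\beta_{k+1}&=\beta_k-hk_IR_{k+1}^Tw(F).
\end{aligned}
\end{equation}
Substitute $R_{k+1}^T=\exp(-h(\Omega_k)_\times)R_k^T(I+hD_k)$ from \eqref{eq:D}. Then $z_{k+1}$ is a smooth function of $(z_k,h,D_k,R_k,\Omega_k)$, regarded as independent variables, and it equals $z_k$ at $h=0$. Therefore
\[
z_{k+1}=z_k+hg_k(z_k),\qquad g_k(z)=g(z,h,D_k,R_k,\Omega_k),
\]
with a single smooth function $g$.

When $D_k=0$ we have $F=E_k+hE_k(R_k\beta_k)_\times+O(h^2)$, and $F=I$ exactly if also $z_k=0$. Thus
\[
g(z,0,0,R,\Omega)=f(z,R),\qquad g(0,h,0,R,\Omega)=0 .
\]
For $h\le1$, the parameters $(h,D_k,R_k,\Omega_k)$ lie in a compact set determined by $L$. Write $\delta=\delta(h)$. For each $N\ge1$, the mean value theorem gives a constant $C_N$ such that, for all $k$ and all $\|z\|\le N$,
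\begin{equation}\label{eq:cons}
\begin{gathered}
\|g_k(z)-f(z,R_k)\|+\|\partial_zg_k(z)-\partial_zf(z,R_k)\|\le C_N(h+\delta),\\
\|g_k(0)\|\le C_1\delta .
\end{gathered}
\end{equation}

\textbf{Step 3}: \emph{Proof of (2).} By \eqref{eq:cons}, there is $0<r_1\le\min(1,\rho)$ such that $\|\partial_zg_k(z)-A(kh)\|\le\rho$ whenever $\|z\|\le r_1$ and $h+\delta\le r_1$. For such $z$ and $h$ we have $g_k(z)=g_k(0)+Bz$, where $B=\int_0^1\partial_zg_k(\tau z)\,d\tau$ is within $\rho$ of $A(kh)$. So if $\|z_k\|\le r_1$, Lemma~\ref{lem} gives
\[
|z_{k+1}|_{(k+1)h}\le e^{-\lambda h}|z_k|_{kh}+\kappa C_1h\delta .
\]
Iterate, and use $h\sum_{j\ge0}e^{-\lambda jh}\le1+1/\lambda$. This proves \eqref{eq:iss} with $C=\kappa^2(1+C_1(1+1/\lambda))$, provided that $z_m,\dots,z_{k-1}$ have norm at most $r_1$. For $r=r_1/(2C)$, the right side of \eqref{eq:iss} is at most $r_1$, so the proviso holds by induction.

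If $\delta=0$, then \eqref{eq:iss} is local exponential stability. Conversely, stability requires that $z_0=0$ imply $z_k=0$ for all $k$. Along this solution, \eqref{eq:derr} shows that $F=I+hD_k$ is a rotation with $w(F)=0$. Hence $F=E_{k+1}=I$, and every $D_k$ vanishes.

\textbf{Step 4}: \emph{Proof of (3).} By Theorem~\ref{thm:cont}, we may assume that the solution of \eqref{eq:err} with $z(0)=z_0$ tends to $0$. Choose $T$ with $\|z(t)\|\le r/2$ for $t\ge T$, and let $N=1+\sup_t\|z(t)\|$. Since $\dot z$ is Lipschitz,
\[
z((k+1)h)=z(kh)+hf(z(kh),R_k)+O(h^2).
\]
Put $d_k=\|z_k-z(kh)\|$. While $d_k\le1$, \eqref{eq:cons} gives
\[
d_{k+1}\le(1+C'h)d_k+C'h(h+\delta),
\]
with $C'$ independent of $h$ and $k$. Hence $d_k\le(h+\delta)e^{C'kh}$. For small $h$, induction shows that $d_k\le r/2$ for all $k\le m=\lceil T/h\rceil$. Then $\|z_k\|\le N$ for $k\le m$, and $\|z_m\|\le r$. Now \eqref{eq:iss} gives the claim with $K=(N+Cr)e^{\lambda(T+1)}$.
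\end{proof}

\begin{comm}
Part (1) is the first assertion of \cite[Theorem 4.1]{SB19}, which places no condition on the size of $\epsilon$. Part (2) settles the second assertion. Together they use only Lemma~\ref{lem} and Steps 1 to 3. The value $\epsilon=4$ says nothing about accuracy. Accuracy is the content of \eqref{eq:iss} and of part (3).
\end{comm}

\section{Examples}\label{sec:ex}

The examples below show why Theorem~\ref{thm:disc} carries restrictions that are not stated in \cite{SB19}.

\subsection{Response for a smooth nonconstant $\Omega$}
Let $\Omega(t)=(\sin t)e_3$, $R(0)=I$ and $0<h<1$. Then $I+hD_k$ is the rotation about $e_3$ by the angle
\[
(h-\sin h)\sin kh-(1-\cos h)\cos kh .
\]
So $D_k\not\to0$. On the other hand, if $z_k\to0$, then \eqref{eq:derr} gives in turn $w(F)\to0$, $F\to I$ and $D_k\to0$. Hence the error does not tend to zero from any initial state. The exponential stability assertion of \cite[Theorem 4.1]{SB19} is therefore false for this bounded analytic $\Omega$, however small $h$ is.

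\subsection{Response for an $\Omega$ that is only bounded}
Boundedness alone does not allow $\epsilon\to0$ in \eqref{eq:ult} as $h\to0$. Take a smooth function $\chi$ with values in $[0,1]$ that vanishes on $2^{-j}\mathbb Z\cap[j,j+1]$ for each integer $j\ge0$ and satisfies $\int_0^\infty(1-\chi)<\infty$. Let $\Omega(t)=\chi(t)(\sin t)e_3$ and $h=2^{-j}$, with $j$ large. Then $\Omega_k=0$ for all large $k$.

Suppose that \eqref{eq:ult} holds with $\epsilon\le1$. For large $k$ the corrector changes both estimates by $O(h\|Y_k-R_k\|)$. Hence $\|Y_k-R_k\|\le2\epsilon$, and the changes are $O(h\epsilon)$. Summing them gives
\[
\hat R_{m+i}=\hat R_m\exp\big(ih(\beta_m)_\times\big)+O(\epsilon)\qquad\text{for large $m$ and }0\le ih\le7,
\]
with a constant that depends only on the gains. Thus $R_m^TR_{m+i}$ and $R_{m+i}^TR_{m+2i}$ differ by $O(\epsilon)$ when $2ih\le7$. Choose $mh$ within $h$ of a large multiple of $2\pi$, and $ih$ within $h$ of $\pi$. These two matrices are then close to the rotations about $e_3$ by the angles $2$ and $-2$. So $\epsilon$ is bounded below by a positive constant independent of $j$.

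\subsection{Sign of the determinant and of the bias gain}\label{sec:sign}
For small $h$ the sequence $\hat R_k$ is bounded, so each step multiplies $\hat R_k$ by a rotation and by a matrix $I+O(h)$. If $\det\hat R_0\le0$, it follows that $\det\hat R_k\le0$, and hence $\|\hat R_k-R_k\|\ge1$, for all $k$.

Finally, let $\Omega=0$ and $R=I$, and replace $-k_I$ by an arbitrary gain $k_b$. The linearisation of \eqref{eq:derr} at zero acts on each coordinate pair of $(a,\beta)$ by
\[
J=\begin{pmatrix}1-hk_p&h(1-hk_p)\\ hk_b&1+h^2k_b\end{pmatrix},\qquad\det(I-J)=-h^2k_b .
\]
If $k_b\ge0$, then $J$ has a real eigenvalue that is at least $1$, which rules out exponential stability.

\appendix

\section{Two classical results}\label{app}

\begin{theorem}[Barbalat's lemma, {\cite[Lemma 8.2]{Kha02}}]
Let $y:[0,\infty)\to\R^n$ be differentiable. If $y$ has a finite limit at infinity and $\dot y$ is uniformly continuous, then $\dot y(t)\to0$.
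\end{theorem}

\begin{theorem}[Liouville's formula]
Let $\mu$ be a smooth volume on a manifold. Let $X_t$ be a vector field that, together with its spatial derivatives, is jointly continuous in time and space. Suppose that its flow $\varphi_t$ from time $0$ exists for all $t\ge0$. Then, for every Borel set $\mathcal B$,
\[
\mu(\varphi_t(\mathcal B))=\int_{\mathcal B}\exp\Big(\int_0^t(\operatorname{div}_\mu X_\tau)(\varphi_\tau(x))\,d\tau\Big)d\mu(x).
\]
\end{theorem}

\begin{thebibliography}{VRSO11}

\bibitem[AN04]{AN04}
M. Arcak and D. Ne\v{s}i\'c, \emph{A framework for nonlinear sampled-data observer design via approximate discrete-time models and emulation}, Automatica \textbf{40} (2004), 1931--1938.

\bibitem[BBH26]{BBH26}
T. Bouazza, S. Berkane, and T. Hamel, \emph{A geometric observer for visual-inertial odometry using optical-flow constraints}, arXiv:2611.20098 (2026).

\bibitem[CJP16]{CJP16}
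D. E. Chang, F. Jim\'enez, and M. Perlmutter, \emph{Feedback integrators}, J. Nonlinear Sci. \textbf{26} (2016), 1693--1721.

\bibitem[CL18]{CL18}
D. E. Chang and T. Lee, \emph{A global, continuous, and exponentially convergent observer for gyro bias and attitude of a rigid body}, arXiv:1805.04863 (2018).

\bibitem[Kha02]{Kha02}
H. K. Khalil, \emph{Nonlinear systems}, third ed., Prentice Hall, 2002.

\bibitem[MHP08]{MHP08}
R. Mahony, T. Hamel, and J.-M. Pflimlin, \emph{Nonlinear complementary filters on the special orthogonal group}, IEEE Trans. Automat. Control \textbf{53} (2008), 1203--1218.

\bibitem[NTK99]{NTK99}
D. Ne\v{s}i\'c, A. R. Teel, and P. V. Kokotovi\'c, \emph{Sufficient conditions for stabilization of sampled-data nonlinear systems via discrete-time approximations}, Systems Control Lett. \textbf{38} (1999), 259--270.

\bibitem[Ran01]{Ran01}
A. Rantzer, \emph{A dual to Lyapunov's stability theorem}, Systems Control Lett. \textbf{42} (2001), 161--168.

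\bibitem[SB19]{SB19}
S. Shanbhag and R. Banavar, \emph{Design of a discrete time observer for the continuous time rotation kinematics on $\SO$}, arXiv:1907.09804 (2019).

\bibitem[VRSO11]{VRSO11}
J. F. Vasconcelos, A. Rantzer, C. Silvestre, and P. Oliveira, \emph{Combination of Lyapunov and density functions for stability of rotational motion}, IEEE Trans. Automat. Control \textbf{56} (2011), 2599--2607.

\bibitem[YBM26]{YBM26}
S. Yaqubi, A. H. Barjini, and J. Mattila, \emph{Modular geometric complementary filtering of distributed IMUs and deformation observation for a flexible link}, arXiv:2612.08051 (2026).

\end{thebibliography}

\end{document}
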